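\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\BJ}{\boldsymbol{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Uniqueness of Stable Phase Locking at Every Coupling\\ on Kuramoto Networks of Connectivity Three Quarters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kuramoto model with non-identical oscillators on networks in which each oscillator is linked to at least three quarters of the others. We prove that such a network has at most one stable phase-locked state up to rotation, for all natural frequencies and at every positive coupling strength. The state need not be phase cohesive, and the constant $3/4$ cannot be lowered. The previous uniqueness theorem on dense networks, due to Ling, requires connectivity above $0.7928$ and frequencies that are small relative to the coupling. On the same networks we also give an explicit condition for a stable locked state to exist. It determines the critical coupling asymptotically when the root mean square of the centered frequencies is negligible compared with the largest of them.
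\end{abstract}

\section{Introduction}

A population of oscillators with different natural frequencies can lock to a common frequency if its members attract each other strongly enough. The standard model of this effect, due to Kuramoto~\cite{Kura75}, reads on a network
\begin{equation}\label{model}
\dot\theta_i=\omega_i-\frac Kn\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j),\qquad 1\le i\le n .
\end{equation}
Here $\omega_i$ are the natural frequencies, $K>0$ is the coupling strength, and $(a_{ij})$ is the symmetric adjacency matrix. In a rotating frame we have $\sum_i\omega_i=0$, and the locked states are the equilibria of~\eqref{model}. A network is \emph{$\mu$-dense} if all its degrees are at least $\mu(n-1)$.

A long ring can carry many stable locked states, whereas the complete graph never carries two. This paper answers the following question.
\begin{equation}\label{question}
\textit{Which densities exclude multistability for all frequencies and couplings?}
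\end{equation}

\subsection{Related works and our contribution}

On the complete graph, the uniqueness of the stable locked state follows from the analyses of Aeyels and Rogge~\cite{AR04} and of Mirollo and Strogatz~\cite{MS05}. See~\cite{BDP12,DB11,GGA26} for the critical coupling in that case. The equilibrium equations then reduce to scalar equations for the order parameter, a reduction which is lost when edges are removed. On general networks, uniqueness is usually proved within a phase cohesive region, as in~\cite{JMB04}.

For identical oscillators, Taylor~\cite{Taylor12} showed that synchrony is the only stable state when $\mu\ge0.9395$. The bound was lowered to $0.7929$ by Ling, Xu and Bandeira~\cite{LXB19}, to $0.7889$ by Lu and Steinerberger~\cite{LS20}, and to $3/4$ by Kassabov, Strogatz and Townsend~\cite{KST21}. Lepsveridze and Zhang~\cite{LZ26} went below $3/4$. The exact threshold $0.6929077\ldots$ was recently obtained with computer assistance by O'Keeffe~\cite{OK26a,OK26b}; see also~\cite{Formal26}. All of these results assume $\bomega=0$.

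The work closest to ours is that of Ling~\cite[Theorem 2.1]{Ling20}. It shows that a $\mu$-dense network has exactly one stable equilibrium, which is phase cohesive, provided that
\begin{equation}\label{eq:ling}
\|\bomega\|_\infty<K\Big(\sqrt{\mu-3/4}+\mu-1\Big).
\end{equation}
This forces $\mu>(3-\sqrt2)/2\approx0.7929$. The proof confines every stable equilibrium to a quarter of the circle. Such confinement fails for general frequencies, even on the complete graph.

We show that uniqueness needs no hypothesis on $\bomega$ or $K$: the answer to~\eqref{question} is exactly $\mu\ge3/4$. On these networks a stable locked state is therefore unique whenever it exists. We then use uniqueness to prove an existence criterion which is asymptotically exact when the largest frequency dominates the root mean square frequency.

Our proof compares two stable equilibria directly, by testing the Jacobian of each with a vector built from both. Several ingredients come from earlier work. We view a dense graph as the complete graph minus its complement, as in~\cite{LXB19,Ling20}. We compare each local field with the order parameter, as in~\cite{KST21,LZ26}. The device of combining test vectors and multipliers into a kernel that is bounded pair by pair appears, for one equilibrium of identical oscillators, in~\cite{OK26b}. No step below requires a computer.

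\subsection{Organization}
Section~\ref{s:main} contains the definitions and the main theorems. Section~\ref{s:sharp} shows that $3/4$ is optimal, and Section~\ref{s:proofs} proves the theorems.

\subsection{Notation}
We write $\E=\E_i=\frac1n\sum_i$ and $\E_{ij}=\frac1{n^2}\sum_{i,j}$. Products of vectors are taken entrywise. For real $x$ we put $x_\pm=\max\{\pm x,0\}$, and $\mi$ is the imaginary unit. The degree of node $i$ is $d_i=\sum_{j\ne i}a_{ij}$. The diagonal of $(a_{ij})$ does not affect~\eqref{model}, and we set $a_{ii}=1$. Throughout, $n\geq2$.

\section{Preliminaries and main theorems}\label{s:main}

The equilibria of~\eqref{model} are the solutions of
\[
F(\btheta)=\bomega/K,\qquad F_i(\btheta):=\E_j\,a_{ij}\sin(\theta_i-\theta_j).
\]
Phases are taken modulo $2\pi$, and configurations that differ by a common rotation are identified. The Jacobian of~\eqref{model} is $-\frac Kn\BJ(\btheta)$, where $\BJ(\btheta)$ is the Laplacian with weights $a_{ij}\cos(\theta_i-\theta_j)$. We use its normalized quadratic form
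\[
Q_{\btheta}(f):=n^{-2}f^\top\BJ(\btheta)f=\tfrac12\E_{ij}\,a_{ij}\cos(\theta_i-\theta_j)(f_i-f_j)^2 .
\]

\begin{definition}[Stability]
A configuration $\btheta$ is weakly stable if $Q_{\btheta}(f)\ge0$ for all $f\in\mathbb R^n$. It is stable if $Q_{\btheta}(f)>0$ for all non-constant $f$.
\end{definition}

A stable equilibrium attracts nearby solutions exponentially fast, up to rotation. Every Lyapunov stable equilibrium is weakly stable, so uniqueness among weakly stable equilibria covers both notions.

\begin{theorem}\label{thm:main}
Let $a_{ij}=a_{ji}\in[0,1]$ and suppose that
\begin{equation}\label{eq:dense}
d_i+1>\frac{3n}{4},\qquad 1\le i\le n.
\end{equation}
This holds for every $\mu$-dense network with $\mu\ge3/4$. Then for every $\bomega$ with $\sum_i\omega_i=0$ and every $K>0$, the model~\eqref{model} has at most one weakly stable equilibrium. The vectors $\bomega/K$ for which it has one form a compact set, on which the equilibrium depends continuously on $\bomega/K$.
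\end{theorem}

\begin{theorem}\label{thm:exist}
Under the assumptions of Theorem~\ref{thm:main}, let
\[
K_0=\max_i\frac{n|\omega_i|}{d_i},\qquad \sigma^2=\frac1n\sum_{i=1}^n\omega_i^2 .
\]
If $K<K_0$, there is no equilibrium. If $K^2\ge K_0^2+144\sigma^2$, there is exactly one weakly stable equilibrium, and it is stable.
\end{theorem}

\begin{remark}
Both theorems concern equilibria. We do not claim that almost every trajectory converges.
\end{remark}

Three cases show how these results relate to earlier ones.

\medskip\noindent
(i) \emph{Small frequencies.} We recall the existence result of~\cite[Lemmas 4.2 and 4.3]{Ling20}, which builds on~\cite{DB11}. On a $\mu$-dense network with $\mu>1/2$, the condition
\begin{equation}\label{eq:basin}
\omega_{\max}-\omega_{\min}<(2\mu-1)K
\end{equation}
yields a stable equilibrium whose phases lie in an arc shorter than $\pi/2$. Condition~\eqref{eq:ling} implies both~\eqref{eq:basin} and $\mu\ge3/4$. So Theorem~\ref{thm:main}, combined with this existence result, contains Ling's theorem.

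\medskip\noindent
(ii) \emph{Large frequencies.} Suppose that $\sigma=o(\|\bomega\|_\infty)$ as $n\to\infty$, as happens with high probability for Gaussian frequencies. Since $K_0\ge\|\bomega\|_\infty$, Theorem~\ref{thm:exist} shows that the critical coupling is $(1+o(1))K_0$ on all networks satisfying~\eqref{eq:dense}. For $\mu=3/4$ and $\omega_{\min}=-\omega_{\max}$, this is at most $(\frac43+o(1))\|\bomega\|_\infty$. In that case~\eqref{eq:basin} requires $K>4\|\bomega\|_\infty$, and~\eqref{eq:ling} never holds.

\medskip\noindent
(iii) \emph{Identical oscillators.} For $\bomega=0$ we recover the bound $3/4$ of~\cite{KST21}. The smaller threshold of~\cite{OK26b} does not extend to unequal frequencies, as we now show.

\section{Tightness of the density condition}\label{s:sharp}

Let $n=4\ell$. Take four cliques $V_k$, $k\in\mathbb Z_4$, of size $\ell$, and join every node of $V_k$ to every node of $V_{k+1}$. Then $d_i+1=3n/4$. For $\bomega=0$, placing $V_k$ at phase $k\pi/2$ gives a weakly stable equilibrium other than synchrony~\cite{KST21}. Hence the inequality in~\eqref{eq:dense} must be strict. To obtain a second equilibrium that is stable, we split the clusters slightly and delete a few edges, in the spirit of~\cite{OK26a}.

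\begin{proposition}
For every $n=4\ell\ge12$ there are a graph of minimum degree $3n/4-2$ and frequencies with $\|\bomega\|_\infty\le2K/n$ for which~\eqref{model} has two stable equilibria. In particular, uniqueness fails on some $\mu$-dense network for every $\mu<3/4$.
\end{proposition}

\begin{proof}
In the graph above, choose distinct $i_k,j_k\in V_k$ and delete the four edges $\{j_k,i_{k+1}\}$. Place $i_k$ at phase $k\pi/2+\tau$ and the rest of $V_k$ at $k\pi/2$. This configuration $\btheta$ is an equilibrium for $\bomega:=KF(\btheta)$.

The cosines over all pairs in $V_k\times V_{k+1}$ sum to zero, and the deleted pair contributes $-\sin\tau$. The remaining edges between these cliques thus have total weight $\sin\tau$. At $\tau=0$, $\BJ$ is the Laplacian of four disjoint cliques. Write a mean-zero vector as $f=f_0+f_1$, where $f_0$ is constant on each clique and $f_1$ has mean zero on each clique. For fixed $\ell$,
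\[
f^\top\BJ f\ge\frac{2\sin\tau}{\ell}\|f_0\|^2+(\ell-O(\tau))\|f_1\|^2-O(\tau)\|f_0\|\|f_1\| .
\]
So $\btheta$ is stable for small $\tau>0$.

As $\tau\to0$, each $\omega_i$ tends to $0$ or $\pm K/n$. The graph is $\mu$-dense with $2\mu-1=(2\ell-3)/(n-1)>2/n$. Hence~\eqref{eq:basin} holds for small $\tau$, and gives another stable equilibrium inside a quarter circle.
\end{proof}

\section{Proofs}\label{s:proofs}

By scaling we take $K=1$. Put $b_{ij}=1-a_{ij}\in[0,1]$. By~\eqref{eq:dense} we can fix $\beta$ such that
\begin{equation}\label{eq:beta}
0<\beta<\tfrac14,\qquad \E_j\,b_{ij}\le\beta\quad\text{for all }i .
\end{equation}
Every configuration is rotated so that its order parameter $r=\E e^{\mi\theta}$ is real and nonnegative.

\subsection{Location of weakly stable equilibria}

\begin{lemma}\label{lem:r}
Every weakly stable configuration has $r>2\beta$.
\end{lemma}

\begin{proof}
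Let $D_i=r\cos\theta_i+2\beta$. Writing $a_{ij}=1-b_{ij}$ and using $(f_i-f_j)^2\le2f_i^2+2f_j^2$, we get
\[
0\le Q_{\btheta}(f)\le\E Df^2-|\E fe^{\mi\theta}|^2 .
\]
Taking for $f$ the indicator of node $i$ shows that $D_i>0$. Set
\[
U=\E\frac{\cos^2\theta}{D},\qquad V=\E\frac{\sin^2\theta}{D},\qquad W=\E\frac{\cos\theta}{D}.
\]
The choices $f=\cos\theta/D$ and $f=\sin\theta/D$ give $U^2\le U$ and $V^2\le V$, so $U,V\le1$. By the definition of $D$,
\[
rW+2\beta(U+V)=1,\qquad rU+2\beta W=r .
\]
Eliminating $W$ gives $4\beta^2(U+V)=2\beta-r^2(1-U)$. Since $V\le1$,
\[
(r^2-4\beta^2)(1-U)\ge2\beta(1-4\beta)>0 .
\]
As $U\le1$, this forces $r>2\beta$.
\end{proof}

Let $\btheta$ be a weakly stable equilibrium, and let $h_i=\E_j\,a_{ij}e^{\mi\theta_j}$ be the local field at $i$. Then $|h_i-r|\le\beta<r/2$, so $|\arg h_i|<\pi/6$. With $\alpha_i=\theta_i-\arg h_i$,
\begin{equation}\label{eq:field}
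|h_i|\sin\alpha_i=\omega_i,\qquad |h_i|\cos\alpha_i=\lambda_i:=\frac{\BJ_{ii}+1}{n}>0 .
\end{equation}
We take $|\alpha_i|<\pi/2$, which fixes real representatives with $|\theta_i|<2\pi/3$.

\begin{lemma}\label{lem:range}
Two weakly stable equilibria $\btheta^+,\btheta^-$ with the same frequencies satisfy $|\theta_i^+-\theta_i^-|\le2\pi/3$ for all $i$.
\end{lemma}

\begin{proof}
By reflection assume $\omega_i\ge0$, so that $\theta_i^\pm\in(-\pi/6,2\pi/3)$. The claim is clear if both phases are at most $\pi/2$. Suppose that $\theta_i^+>\pi/2$. For each of the two equilibria, $|h_i-r|\le\beta$ reads
\[
(r\cos\theta_i-\lambda_i)^2+(r\sin\theta_i-\omega_i)^2\le\beta^2 .
\]
For $\btheta^+$ we have $\cos\theta_i^+<0<\lambda_i^+$, so the left side is at least $(r^+)^2-2r^+\omega_i\sin\theta_i^++\omega_i^2\ge(r^+-\omega_i)^2$. Hence $\omega_i\ge r^+-\beta>\beta$. The inequality for $\btheta^-$ now gives $r^-\sin\theta_i^-\ge\omega_i-\beta>0$, so $\theta_i^->0$.
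\end{proof}

\subsection{Comparison of two weakly stable equilibria}

To a point $(m,v)\in\mathbb R^2$ we attach the quantities
\begin{equation}\label{eq:notation}
\begin{gathered}
C=\cos m,\qquad S=\sin m,\qquad \eps=1-C,\qquad P=C+S^2,\\
q=C^2+2C-2,\qquad N=2+qC=C^3+2C^2-2C+2 .
\end{gathered}
\end{equation}
For two points $(m,v)$ and $(m',v')$ we write $x=m-m'$. A prime on any expression means that the two points are exchanged. Call $(m,v)$ \emph{admissible} if
\[
C\ge-\tfrac12,\qquad v^2\le3,\qquad |vS|\le1+C .
\]
Admissible points satisfy
\begin{equation}\label{eq:basic}
N\ge1.58,\qquad \tfrac14\le P\le\tfrac54,\qquad v^2S^4\le(1+C)^3(1-C)\le\tfrac{27}{16}.
\end{equation}
Indeed, the minimum of $N$ is $1.583\ldots$, attained at $C=(\sqrt{10}-2)/3$. Finally, define the symmetric kernel
\begin{equation}\label{eq:H}
\begin{aligned}
H={}&v^4(2C'+q\cos x)+v'^4(2C+q'\cos x)-4vv'(C'v^2+Cv'^2)\\
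&+2v|v|\,v'|v'|\,PP'+2v^2v'^2S\eps S'\eps'\\
&-vv'(S^2v^4+S'^2v'^4)\cos x+2v^3v'^3SCS'C' .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:two}
Let $\btheta^\pm$ be weakly stable equilibria with the same frequencies. Write $\theta_i^\pm=m_i\pm\phi_i$, $c_i=\cos\phi_i$ and $v_i=\tan\phi_i$. Then $c_i\ge1/2$, each $(m_i,v_i)$ is admissible, and
\[
\E_{ij}\,a_{ij}c_ic_jH_{ij}\le0,
\]
where $H_{ij}$ is the kernel~\eqref{eq:H} at $(m_i,v_i)$ and $(m_j,v_j)$.
\end{lemma}

\begin{proof}
We drop the index $i$ and mark the index $j$ by a prime. Lemma~\ref{lem:range} gives $|\phi|\le\pi/3$, and we know that $|m|+|\phi|<2\pi/3$. From $\cos\theta^\pm=c(C\mp vS)\ge-1/2$ we obtain $|vS|\le C+1/(2c)$. This proves admissibility. We also have
\begin{equation}\label{eq:vP}
|v|S^2\le\sqrt2\,P .
\end{equation}
For $C\ge0$ this follows from~\eqref{eq:basic} and $P\ge1$. For $C<0$ we have $|\phi|<\pi/6$ and $S^2\ge3/4$, so $|vS|\le C+1/\sqrt3\le P$.

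Since $e^{\mi\theta^\pm}=c(1\pm\mi v)e^{\mi m}$,
\begin{align*}
\cos(\theta_i^\pm-\theta_j^\pm)&=cc'\big[(1+vv')\cos x\mp(v-v')\sin x\big],\\
\sin(\theta_i^\pm-\theta_j^\pm)&=cc'\big[(1+vv')\sin x\pm(v-v')\cos x\big].
\end{align*}
The equation $F(\btheta^+)=F(\btheta^-)$ therefore gives, for every vector $g$,
\[
\E_{ij}\,a_{ij}cc'(v-v')(g-g')\cos x=0 .
\]
Take $g=v+(4C-1)v^3$ and $y=Sv^2$, and subtract the nonnegative quantity $Q_{\btheta^+}(v+y)+Q_{\btheta^-}(v-y)$. We obtain $\E_{ij}\,a_{ij}cc'H^0\le0$, where
\begin{align*}
H^0={}&2(v-v')^2(y-y')\sin x+(v-v')(g-g')\cos x\\
&-(1+vv')\big[(v-v')^2+(y-y')^2\big]\cos x .
\end{align*}
The terms of degree two in $(v,v')$ cancel, and the part of degree six is $-vv'(y-y')^2\cos x$. Using $S\sin x+C\cos x=C'$ and $(1-\mi S)e^{\mi m}=P+\mi S\eps$, the coefficients in degree four are
\begin{align*}
v^4:&\quad 2S\sin x+(4C-1-S^2)\cos x=2C'+q\cos x,\\
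v^3v':&\quad -4S\sin x-4C\cos x=-4C',\\
v^2v'^2:&\quad 2(S-S')\sin x+2(1+SS')\cos x=2PP'+2S\eps S'\eps',
\end{align*}
and symmetrically for $vv'^3$ and $v'^4$. Comparing with~\eqref{eq:H},
\[
H^0-H=2v^2v'^2\big[(1-\operatorname{sign}(vv'))PP'+vv'S^2S'^2\big].
\]
This is nonnegative, by~\eqref{eq:vP} in the case $vv'<0$. Since $a_{ij}\ge0$, the lemma follows.
\end{proof}

\subsection{The contribution of a missing edge}

We next bound $H$ from above. The estimates in this subsection are elementary and do not involve the network. For two angles $m,m'$ define
\[
\nu=\begin{cases}|S|\,(1-\frac34S^2),&SS'\ge0,\\[2pt] |S|\,q_-,&SS'<0,\end{cases}
\qquad L=N(2-C')-\nu|S'| .
\]
In the first case $\nu\le4/9$.

\begin{lemma}\label{lem:quadratic}
Suppose that $C,C'\ge0$. Put $s=1/(1+S^2)$ and
\[
X=L-2sC',\qquad M=\frac{C'}{s}+\frac{C}{s'}-PP' .
\]
Then $Xu^4+X'w^4\ge2Mu^2w^2$ for all real $u,w$.
\end{lemma}

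\begin{proof}
It suffices to show that $X,X'\ge0$ and $XX'\ge M_+^2$. Expanding gives
\[
M=1-\eps\eps'-S^2S'^2\le1 .
\]
Since $2s=2/(2-C^2)\le1+\frac12C^2+\frac12C^4$, we have
\begin{equation}\label{eq:X}
X\ge p_0+p_1\eps'-\nu|S'|,
\end{equation}
where
\begin{align*}
p_0&=1-2C+\tfrac32C^2+C^3-\tfrac12C^4=1-2\eps+\tfrac32\eps^2+\eps^3-\tfrac12\eps^4,\\
p_1&=3-2C+\tfrac52C^2+C^3+\tfrac12C^4=5-8\eps+\tfrac{17}2\eps^2-3\eps^3+\tfrac12\eps^4 .
\end{align*}
Note that $p_1\ge2.6$, that $p_1\ge5-8\eps+6\eps^2$, and that $S'^2\le2\eps'$. We prove three bounds.

\medskip\noindent
{\bf (a)} \emph{If $SS'\ge0$ or $C\ge4/7$, then $X\ge(1+4\eps')/(1+4\eps)$.}

In both situations $\nu^2\le\min\{2\eps,1/5\}$, because $C\ge4/7$ implies $q_-\le26/49$ and $S^2\le33/49$. Thus $\nu|S'|\le\min\{\eps,1/10\}+\eps'$, and it is enough to check that
\[
p_1-1\ge\frac4{1+4\eps},\qquad p_0\ge\frac1{1+4\eps}+\min\Big\{\eps,\frac1{10}\Big\}.
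\]
The first inequality follows from
\[
(4-8\eps+6\eps^2)(1+4\eps)-4=\eps(8-26\eps+24\eps^2)\ge0 .
\]
For the second, let
\[
B=(1+4\eps)p_0-1=2\eps-\tfrac{13}2\eps^2+7\eps^3+\tfrac72\eps^4-2\eps^5 .
\]
If $\eps\le1/10$, then $B-\eps(1+4\eps)\ge\eps(1-\frac{21}2\eps+7\eps^2)\ge0$. If $\eps\ge1/10$, we use
\[
10B-(1+4\eps)=(10\eps-1)(1-3\eps)^2+\tfrac14\eps^2\big[1+5(1-2\eps)^2(3-4\eps)\big].
\]
For $\eps\le3/4$ both terms are nonnegative. For $3/4\le\eps\le1$ the first exceeds $10$ and the second is at least $-1$.

\medskip\noindent
{\bf (b)} \emph{If $SS'<0$ and $C\le4/7$, then $X\ge1/(1+5\eps)$.}

We have $\nu|S'|\le\nu^2/5.2+2.6\eps'$ and $\nu^2=(1-C^2)q^2$. So~\eqref{eq:X} gives
\begin{align*}
5.2X\ge5.2p_0-\nu^2&=1.2-2.4C+11.8C^2-6.8C^3-3.6C^4+4C^5+C^6\\
&\ge1.2-2.4C+11.8C^2-8.9C^3 .
\end{align*}
On the other hand,
\[
\frac{5.2}{1+5\eps}=5.2\Big(\frac16+\frac{5C}{36}+\frac{25C^2}{36(6-5C)}\Big)\le0.87+0.73C+1.15C^2 .
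\]
The difference of the two bounds is
\[
(C-0.2)^2(7.09-8.9C)+0.062C+0.0464>0 .
\]

\medskip\noindent
{\bf (c)} \emph{If $SS'<0$, $C\le4/7$ and $C\le C'$, then $X'\ge(1+5\eps)M$.}

Here $|S'|\le|S|$ and $-q'=4\eps'-1-\eps'^2\le3\eps'^2$, so $\nu'|S|\le3\eps'^2S^2$. By~\eqref{eq:X},
\[
X'\ge1-2\eps'+\tfrac32\eps'^2+(5-8\eps'+6\eps'^2)\eps-3\eps'^2S^2 .
\]
Substituting $S^2=2\eps-\eps^2$ and $S'^2=2\eps'-\eps'^2$, we find
\[
X'-(1+5\eps)M\ge\eps'(1-\eps')\big(-2-3\eps+23\eps^2-10\eps^3\big)+\eps'^2\big(-\tfrac12-5\eps+17\eps^2-5\eps^3\big).
\]
Both cubics are increasing on $[3/7,1]$, and their values at $3/7$ are $52/343$ and $59/686$. This proves (c).

\medskip
By symmetry assume $C\le C'$. Bounds (a) and (b), applied in both orders, show that $X,X'>0$. If $SS'\ge0$ or $C\ge4/7$, then (a) gives $XX'\ge1$. Otherwise (b) and (c) give $XX'\ge M_+$. In either case $XX'\ge M_+^2$.
\end{proof}

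\begin{lemma}\label{lem:pair}
Any two admissible points satisfy
\[
H\le2Nv^4\sqrt{1+v'^2}+2N'v'^4\sqrt{1+v^2}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the right side minus the left side. Put $u=|v|$, $w=|v'|$ and $k=(SS')_+$. Let $\chi=1$ if $vv'\ge0$, and $\chi=-1$ otherwise. Since $w^2\le3$, we have $\sqrt{1+w^2}\ge1+w^2/3$, and so $2N\sqrt{1+w^2}\ge2N+\frac{21}{20}w^2$. Hence
\begin{align*}
G\ge{}&N(2-C')u^4+N'(2-C)w^4-SS'\big[qu^4+q'w^4+2\eps\eps'u^2w^2\big]\\
&+\chi\big[4uw(C'u^2+Cw^2)-2PP'u^2w^2\big]\\
&+\chi uw(S^2u^4+S'^2w^4)\cos x-2\chi u^3w^3SCS'C'+\tfrac{21}{20}u^2w^2(u^2+w^2).
\end{align*}
As $q+\eps^2=1-2S^2$, the first bracket lies between $qu^4+q'w^4$ and $(1-2S^2)u^4+(1-2S'^2)w^4$. Also $2u^3w^3|SCS'C'|\le\frac14u^2w^2(u^2+w^2)$. Therefore
\begin{equation}\label{eq:G}
G\ge(L+R)u^4+(L'+R')w^4+\chi\big[4uw(C'u^2+Cw^2)-2PP'u^2w^2\big],
\end{equation}
where
\[
R=\tfrac54S^2k+\chi S^2uw\cos x+\gamma w^2,\qquad
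\gamma=\begin{cases}21/20,&\chi SCS'C'\le0,\\ 4/5,&\text{otherwise.}\end{cases}
\]

We first record a lower bound on $L$. For $C\ge-1/2$,
\[
\tfrac35+\tfrac32(N-1)+q=\tfrac1{10}-C+4C^2+\tfrac32C^3\ge\tfrac1{10}-C+\tfrac{13}4C^2>0 .
\]
So $\nu\le\frac35+\frac32(N-1)$, whatever the sign of $SS'$. Using $N-1\ge\frac12$ and $2-C'-\frac32|S'|>0$, we get $L\ge3-1.5C'-1.35|S'|$. Since $0.5|C'|+1.35|S'|\le1.44$, it follows that
\begin{equation}\label{eq:L}
L\ge1-C'+C'_-+0.56 .
\end{equation}

\medskip\noindent
{\bf Case 1: $\chi=1$.} Completing the square in $w$ gives $R\ge-\frac5{16}S^4u^2$. By~\eqref{eq:basic}, $R\ge-0.53$ always, and $R\ge-5/16$ if $C<0$. Let $\delta=1/16$ if $C,C'<0$, and $\delta=0$ otherwise. Then
\[
L+R\ge1-C'+C'_-+\delta
\]
and
\[
PP'=1+C+C'-C^2-C'^2+CC'\eps\eps'\le1+C+C'+\delta .
\]
Inserting these bounds in~\eqref{eq:G} gives $G\ge(u^2-w^2)^2+T+T'$, where
\[
T=C'_+\,(4u^3w-u^4-2u^2w^2)+2C'_-\,u^2(u-w)^2 .
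\]
We discard the last term of $T$ and of $T'$. What remains is affine in $(C_+,C'_+)\in[0,1]^2$. Up to symmetry, its values at the corners are
\[
(u^2-w^2)^2,\qquad w^4+4u^3w-4u^2w^2,\qquad 4uw(u^2+w^2)-6u^2w^2 .
\]
All three are nonnegative. For the second, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
w^4+2u^3w+2u^3w\ge3\cdot4^{1/3}u^2w^2\ge4u^2w^2 .
\end{equation}

\medskip
In the remaining cases $\chi=-1$, so $u,w>0$. With $t=w/u$ we have
\[
R=\tfrac54S^2k+u^2t(\gamma t-S^2\cos x).
\]
If the last bracket is negative, we use $u^2\le3$, $\cos x\le CC'+k$ and $3t\le\frac54+\frac95t^2$. This yields
\begin{equation}\label{eq:R}
R\ge\min\big\{0,\ (3\gamma-\tfrac95k)t^2-3S^2CC't\big\},\qquad 3\gamma-\tfrac95k>0 .
\end{equation}

\medskip\noindent
{\bf Case 2: $\chi=-1$ and $C,C'\ge0$.} Here $3\gamma-\frac95k\ge\frac{12}5C'$. This is clear if $k=0$. If $k>0$, then $\gamma=21/20$, and $\frac{12}5C'+\frac95|S'|\le3$. We claim that
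\begin{equation}\label{eq:claim}
R-4C't\ge-2C'\Big(s+\frac{t^2}{s}\Big).
\end{equation}
For $R\ge0$ this is AM--GM. Otherwise, by~\eqref{eq:R}, it suffices that
\[
\Big(\frac{12}5+\frac2s\Big)t^2-(4+3S^2C)t+2s\ge0 .
\]
The discriminant is nonpositive exactly when
\[
3S^2C(1+S^2)(8+3S^2C)\le19.2 .
\]
On $[0,1]$ we have $S^2C\le2/(3\sqrt3)<2/5$. The maximum of $S^2C(1+S^2)=C(1-C^2)(2-C^2)$ is attained at $C^2=(9-\sqrt{41})/10$ and equals $0.656\ldots<2/3$. The left side is thus below $2\cdot9.2$, which proves~\eqref{eq:claim}. Applying~\eqref{eq:claim} in both orders in~\eqref{eq:G} gives $G\ge Xu^4+X'w^4-2Mu^2w^2$. This is nonnegative by Lemma~\ref{lem:quadratic}.

\medskip\noindent
{\bf Case 3: $\chi=-1$ and exactly one cosine is negative}, say $C<0\le C'$. By~\eqref{eq:R}, $R,R'\ge0$. Let a tilde mark the quantities obtained by replacing $m$ with $\operatorname{sign}(S)\pi/2$. We have $N\ge2+2|C|$, $\tilde N=2$ and $\nu\le\tilde\nu+2|C|$. Hence
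\[
L\ge\tilde L+2|C|(2-C'-|S'|)\ge\tilde L+|C|,\qquad L'\ge\tilde L' .
\]
Moreover $P\ge1-\frac32|C|$, so $2PP'\ge2P'-4|C|$. Thus
\[
G\ge\big[\tilde Lu^4+\tilde L'w^4-4C'u^3w+2P'u^2w^2\big]+|C|\big[u^4+4uw^3-4u^2w^2\big].
\]
The second bracket is nonnegative by~\eqref{eq:amgm}. Since $\tilde s=1/2$ and $4u^3w\le u^4+4u^2w^2$, the first is at least $\tilde Xu^4+\tilde X'w^4-2\tilde Mu^2w^2$. This is nonnegative by Lemma~\ref{lem:quadratic}.

\medskip\noindent
{\bf Case 4: $\chi=-1$ and $C,C'<0$.} By~\eqref{eq:R}, $R-4C't\ge0$, and the same holds with the points exchanged. So $G\ge Lu^4+L'w^4\ge0$ by~\eqref{eq:L}.
\end{proof}

\subsection{Uniqueness and existence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\btheta^\pm$ be weakly stable equilibria with order parameters $r^\pm$, and use the notation of Lemma~\ref{lem:two}. Put $\rho=(r^++r^-)/2$ and $\eta=(r^+-r^-)/2$. The identities $r^\pm=\E\,c(1\pm\mi v)e^{\mi m}$ give
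\[
\E\,cC=\rho,\qquad \E\,cS=0,\qquad \E\,cvC=0,\qquad \E\,cvS=-\eta .
\]
We can therefore sum the kernel~\eqref{eq:H} over all pairs:
\begin{align*}
\E_{ij}\,c_ic_jH_{ij}={}&2\rho\,\E\,cNv^4+2\eta\,\E\,cS^3v^5\\
&+2(\E\,cv|v|P)^2+2(\E\,cv^2S\eps)^2+2(\E\,cv^3SC)^2 .
\end{align*}
By~\eqref{eq:basic}, $|S^3v|\le N$. Since $\rho-|\eta|=\min\{r^+,r^-\}$,
\[
\E_{ij}\,c_ic_jH_{ij}\ge2\min\{r^+,r^-\}\,\E\,cNv^4 .
\]
For the missing edges we use Lemma~\ref{lem:pair}, the identity $c_j\sqrt{1+v_j^2}=1$ and~\eqref{eq:beta}:
\[
\E_{ij}\,b_{ij}c_ic_jH_{ij}\le2\,\E_{ij}\,b_{ij}\big(c_iN_iv_i^4+c_jN_jv_j^4\big)\le4\beta\,\E\,cNv^4 .
\]
Subtracting, and applying Lemma~\ref{lem:two}, we arrive at
\[
0\ge\E_{ij}\,a_{ij}c_ic_jH_{ij}\ge2\big(\min\{r^+,r^-\}-2\beta\big)\,\E\,cNv^4 .
\]
The factor in parentheses is positive by Lemma~\ref{lem:r}, and $c_iN_i>0$. Hence $v=0$, that is, $\btheta^+=\btheta^-$.

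The weakly stable configurations modulo rotation form a compact set. We have shown that the continuous map $F$ is injective on this set. It is therefore a homeomorphism onto a compact image, which is the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The first claim follows from $|F_i|\le d_i/n$. For the second, recall that $K=1$, so that $\sigma\le1/12$ and $K_0^2\le1-144\sigma^2$.

Let $t_*$ be the supremum of all $t\in[0,1]$ such that a weakly stable equilibrium exists for each frequency vector $\tau\bomega$ with $0\le\tau\le t$. At $t=0$ this equilibrium is synchrony. By Theorem~\ref{thm:main}, it exists and varies continuously on all of $[0,t_*]$. We show that it is stable there. The implicit function theorem on the space of mean-zero vectors then rules out $t_*<1$, which completes the proof.

Fix $t\in[0,t_*]$ and put $\xi^2=\E\sin^2\theta$, with $\xi\ge0$. Since $\cos\theta_i>-1/2$, we have $1-\cos\theta_i\le2\sin^2\theta_i$, and so $1-r\le2\xi^2$. The equilibrium equation is
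\[
r\sin\theta_i=t\omega_i+\E_j\,b_{ij}\sin(\theta_i-\theta_j).
\]
The matrix $(b_{ij}/n)$ has operator norm at most $\beta$, and $|\sin(\theta_i-\theta_j)|\le|\sin\theta_i|+|\sin\theta_j|$. Taking root mean squares gives $(r-2\beta)\xi\le\sigma$, and hence
\[
\big(\tfrac12-2\xi^2\big)\xi\le\sigma\le\tfrac1{12}.
\]
This excludes $\xi=1/4$. As $\xi=0$ at $t=0$, continuity gives $\xi<1/4$, and then $\xi\le\frac83\sigma$. In particular $K_0^2\le1-20\xi^2$.

Let $\kappa_i=(d_i+1)/n>3/4$. The local fields satisfy $|\operatorname{Im}h_i|\le\xi$ and
\[
|h_i|\ge\kappa_i-(1-r)\ge\kappa_i\big(1-\tfrac83\xi^2\big)\ge\tfrac58 .
\]
By~\eqref{eq:field} and $|t\omega_i|\le K_0\kappa_i$,
\[
\sin^2\alpha_i\le\frac{1-20\xi^2}{1-6\xi^2}\le1-14\xi^2 .
\]
Thus $\cos\alpha_i\ge3\xi$. Also $|\cos\theta_i|\le\cos\alpha_i+|\sin\arg h_i|\le\cos\alpha_i+\frac85\xi$.

Let $f$ be non-constant. Since $r>0$, we may add a constant to $f$ so that $\E f\cos\theta=0$. Then
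\begin{align*}
Q_{\btheta}(f)&=\E\,\lambda f^2+\E_{ij}\,b_{ij}f_if_j\cos\theta_i\cos\theta_j-\E_{ij}\,a_{ij}f_if_j\sin\theta_i\sin\theta_j\\
&\ge\E\big(\lambda-\beta\cos^2\theta-\xi^2\big)f^2 .
\end{align*}
The coefficient of $f_i^2$ is at least
\[
\tfrac58\cos\alpha_i-\tfrac14\big(\cos\alpha_i+\tfrac85\xi\big)-\tfrac14\xi\ge\big(\tfrac38-\tfrac{13}{60}\big)\cos\alpha_i>0 .
\]
So the equilibrium is stable.
\end{proof}

\end{document}
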